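\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\de}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assp}[theorem]{Assumption}
\newtheorem{expl}[theorem]{Example}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}

\title{\bf Highly Nonlinear Stochastic Differential Equations with Fast Varying Delays Driven by $G$-Brownian Motion:\\ Sharp Exponents in Power-type Lyapunov Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

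\begin{abstract}
The usual Khasminskii-type criteria for highly nonlinear stochastic differential delay equations (SDDEs) require the delay to satisfy $\dot\de\le\bar\de<1$, and they lose a factor $1-\bar\de$. We determine when such a condition is needed and which power of $1-\bar\de$ is the right one. The equations are driven by $G$-Brownian motion, with classical Brownian motion included. They have locally Lipschitz coefficients and a bounded nonrandom delay, and they obey
$\LL U\le U(x)^\mu[c-aU(x)^\nu+bU(y)^\nu]$
with $0\le\mu<1$ and $\rho=\mu+\nu-1>0$. Firstly, if $\nu<1$ and $b/a$ is below an explicit constant, the solutions are bounded in capacity for every measurable delay. Under polynomial conditions, the same method gives delay-dependent exponential stability. Then, if $\nu\ge1$, the largest ratio $b/a$ that guarantees boundedness is shown to be $(1-\bar\de)^{\gamma+o(1)}$ as $\bar\de\uparrow1$, where $\gamma=\nu(\nu-1)/(\nu+\rho(\nu-1))$. No positive ratio suffices when $\bar\de=1$. Finally, we obtain scalar equations of cubic growth, with time-dependent coefficients, which are exponentially stable for every constant delay but have unbounded solutions for a delay that varies within a prescribed, arbitrarily short interval.

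\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 34K50, 93E15.
\end{abstract}

\section{Introduction}

Peng's theory of sublinear expectation \cite{Peng} describes a noise, the $G$-Brownian motion, whose volatility is only known to lie in an interval. By Denis {\sl et al.} \cite{DHP}, the associated expectation is the supremum of a family of linear expectations. Differential equations driven by this noise, and their stability, have been studied by Gao \cite{Gao} and Li {\sl et al.} \cite{LLL}, among others. When the interval is a single point one recovers It\^o equations.

Many systems also respond to a past state $X(t-\de(t))$. For equations of linear growth, the inequality of Halanay \cite{Hal} and the Razumikhin method (see Mao \cite{Mao96}) give criteria that do not depend on how fast $\de$ varies. For highly nonlinear equations, whose coefficients grow faster than linearly, one uses instead a Khasminskii-type condition
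\begin{equation}\label{Khas}
\LL U(x,y,t)\le c_1-c_2H(x)+c_3H(y),\qquad \dot\de\le\bar\de,\qquad c_3<c_2(1-\bar\de),
\end{equation}
where $y$ stands for the delayed state (see Mao and Rassias \cite{MR} and Hu {\sl et al.} \cite{HMS}). Since $H$ grows faster than $U$, only the time integral of $H(X(t))$ is controlled. The factor $1-\bar\de$ comes from the substitution $s=t-\de(t)$ in that integral. Condition (\ref{Khas}) underlies the delay-dependent theory of Fei {\sl et al.} \cite{FHMS}. It was carried over to SDDEs driven by $G$-Brownian motion ($G$-SDDEs) in \cite{FFY}. Our starting point is the delay-dependent criterion of Fei, Fei, Mao and Yan \cite{FFMY} for $G$-SDDEs with additive noise, in which the factor $1-\bar\de$ appears in both Lyapunov hypotheses.

The restriction on the delay has been relaxed by Dong and Mao \cite{DM}. They drop differentiability, but require the image of Lebesgue measure under $t\mapsto t-\de(t)$ to have a bounded density, whose bound takes the place of $1/(1-\bar\de)$. This excludes a state that is sampled and then held. Bounded measurable delays are considered by Zhang {\sl et al.} \cite{ZCYC} by means of an integral lemma. We do not use their results, and we shall see that for such delays the first inequality in (\ref{Khas}) does not suffice on its own, however small $c_3/c_2$ is.

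As an example, add a delayed quadratic noise to the test equation of \cite{FFMY}:
\begin{equation}\label{ex}
dX(t)=[-X^3(t)-X(t-\de(t))]dt+\Big[\frac14X^2(t-\de(t))+\frac12e^{-t}\Big]dB(t).
\end{equation}
Let the state be sampled with period $\tau$, so that $\de(t)=t-\tau\lfloor t/\tau\rfloor$. Then $\bar\de=1$ and (\ref{Khas}) cannot hold. Halanay's inequality does not apply to $|X|^p$ either, because the delayed noise produces a moment of order $p+2$. Is this a weakness of the methods, or can a fast varying delay destroy stability?

We answer this question for Lyapunov inequalities of the power type
\begin{equation}\label{power}
\LL U\le U(x)^\mu\big[c-aU(x)^\nu+bU(y)^\nu\big],\qquad 0\le\mu<1,\quad \rho:=\mu+\nu-1>0.
\end{equation}
The case $\mu=0$ is (\ref{Khas}) with $H=U^\nu$. The one-sided polynomial conditions used in \cite{DM,LM} correspond to $U=|x|^p$ and $\mu=1-2/p$. The main contributions are as follows.

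(i). If $\nu<1$ and $b/a$ is below an explicit constant, the solutions are bounded in capacity for every bounded measurable nonrandom delay (Theorem \ref{Tfree}). Under polynomial conditions we also obtain exponential stability, in upper moments and quasi surely, for all sufficiently small measurable delays (Theorem \ref{Tstab}). Both results apply to (\ref{ex}) when the volatility is at most one.

(ii). If $\nu\ge1$, no positive ratio $b/a$ works for all delays. We construct scalar equations with time-dependent coefficients which are exponentially stable for every constant delay, but have exponentially growing solutions for a delay with values in $[\tau-\e,\tau]$ (Theorem \ref{Tjit}).

(iii). If $\nu\ge1$ and $\dot\de\le\bar\de$, the largest ratio $b/a$ that guarantees boundedness in capacity is $(1-\bar\de)^{\gamma+o(1)}$ as $\bar\de\uparrow1$, where
\begin{equation}\label{gamma}
\gamma=\frac{\nu(\nu-1)}{\nu+\rho(\nu-1)}
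\end{equation}
(Corollary \ref{Cmain}). In particular, for (\ref{Khas}) with $H=U^\nu$, the right power of $1-\bar\de$ is $(\nu^2-\nu)/(\nu^2-\nu+1)$, which lies strictly between $0$ and $1$.

To our knowledge these results are new for classical Brownian motion as well. The loss in (ii) and (iii) needs both noise and superlinearity: in the absence of either, $b<a$ suffices for all delays by the arguments of Razumikhin and Halanay. Our proofs estimate the tails of $U(X(t))$ one level at a time. They borrow weak-type norms and a Whitney decomposition from harmonic analysis (see \cite{Gra}).

Section 2 collects the preliminaries. Section 3 treats measurable delays, and Section 4 treats delays with a bounded rate. The unstable equations are constructed in Section 5. Section 6 returns to (\ref{ex}), and Section 7 concludes the paper.

\section{Notations and Preliminaries}

Let $B$ be a scalar $G$-Brownian motion on the canonical space, where $G(z)=\frac12(\bar\sigma^2z^+-\underline\sigma^2z^-)$ and $0<\underline\sigma\le\bar\sigma<\infty$. We use the following representation (see \cite{DHP,Peng}).

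\begin{prop}
There is a family $\mathcal P$ of probability measures such that $\hE=\sup_{P\in\mathcal P}E^P$. Under each $P\in\mathcal P$, $B$ is a continuous martingale and $d\langle B\rangle(t)=\sigma_t^2dt$ with $\underline\sigma\le\sigma_t\le\bar\sigma$.
\end{prop}

The same formula defines $\hE$ on nonnegative Borel functions. The upper and lower capacities are $\VV=\sup_{P\in\mathcal P}P$ and $\mathcal V=\inf_{P\in\mathcal P}P$. A property holds quasi surely (q.s.) if it holds $P$-a.s. for every $P\in\mathcal P$. In the proofs we fix $P\in\mathcal P$, with the usual augmented filtration $(\mathcal F_t)$, and write $E=E^P$. No constant depends on $P$, and $C$ may change from line to line.

For $s>0$ put $\|\xi\|_{s,\infty}=\sup_{R>0}R\,P(|\xi|>R)^{1/s}$. We recall two standard estimates.

\begin{lemma}\label{Lweak}
If $s>1$ and $\xi$ is a measurable process, then
$$\Big\|\int_{t_1}^{t_2}\xi(t)dt\Big\|_{s,\infty}\le C_s(t_2-t_1)\sup_{t_1\le t\le t_2}\|\xi(t)\|_{s,\infty}.$$
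If $s>0$ and $Y$ is a continuous local martingale with $Y(0)=0$, then $\|Y(t)\|_{s,\infty}\le C_s\|\langle Y\rangle(t)^{1/2}\|_{s,\infty}$.
\end{lemma}

\pf For $s>1$ the quantity $\|\xi\|_{s,\infty}$ is equivalent to the norm $\sup_AP(A)^{1/s-1}E|\xi|I_A$ (see \cite{Gra}), which gives the first claim. For the second, stop $Y$ when $\langle Y\rangle$ exceeds $R^2$. The Burkholder--Davis--Gundy inequality yields
$$P(|Y(t)|>R)\le P(\langle Y\rangle(t)^{1/2}>R)+CR^{-2s}E\big(\langle Y\rangle(t)^{1/2}\wedge R\big)^{2s},$$
and both terms are at most $CR^{-s}\|\langle Y\rangle(t)^{1/2}\|^s_{s,\infty}$. \epf

\section{Boundedness and Delay-Dependent Stability with Measurable Delays}

Let $\tau>0$. A \emph{delay} is a nonrandom Borel function $\de:\RR_+\to[0,\tau]$, and we write $r(t)=t-\de(t)$. For Borel functions $f,g,h:\RR^d\times\RR^d\times\RR_+\to\RR^d$, consider the $G$-SDDE
\begin{align}\label{sdde}
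dX(t)={}&f(X(t),X(r(t)),t)dt+g(X(t),X(r(t)),t)d\langle B\rangle(t)\nonumber\\
&+h(X(t),X(r(t)),t)dB(t)
\end{align}
with nonrandom initial data $\eta\in C([-\tau,0];\RR^d)$, whose supremum norm is $\|\eta\|$.

\begin{assp}\label{A1}
On each bounded set of $(x,y)$, the functions $f,g,h$ are bounded and Lipschitz in $(x,y)$, uniformly in $t$.
\end{assp}

Truncation and Picard iteration then give a unique maximal solution. Under each $P$ it is the usual It\^o solution, and this is all we use. We call it \emph{bounded in capacity} if it is q.s. global and $\sup_{t\ge0}\VV(|X(t)|>R)\to0$ as $R\to\infty$. For $U\in C^2(\RR^d;\RR_+)$ define
$$\LL U(x,y,t)=U_x(x)f+G\big(2U_x(x)g+h^TU_{xx}(x)h\big).$$

\begin{assp}\label{A2}
There are $U\in C^2(\RR^d;\RR_+)$ with $U(x)\to\infty$ as $|x|\to\infty$, and constants $a,b>0$, $c\ge0$, $\mu\in[0,1)$ and $\nu>1-\mu$, such that (\ref{power}) holds for all $x,y,t$.
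\end{assp}

For $N>\|\eta\|$ let $T_N=\inf\{t\ge0:|X(t)|\ge N\}$, and set
\begin{equation}\label{killed}
V(t)=U(X(t))I_{\{t<T_N\}},\qquad \ell(t)=\LL U(X(t),X(r(t)),t)I_{\{t<T_N\}}.
\end{equation}
Put $V(t)=0$ for $t<-\tau$. Note that $V$ is bounded, and that $V(r(t))=U(X(r(t)))$ on $\{t<T_N\}$. By continuity of $X$,
\begin{equation}\label{expl}
\{T_N\le n\}\subset\Big\{\sup_{0\le t<n}V(t)>M\Big\}\quad\text{whenever }\min_{|x|=N}U(x)>M.
\end{equation}

\begin{lemma}\label{Lito}
Let $\Phi(t,v)$ be $C^1$, and nondecreasing and concave in $v\ge0$. Then $\Phi(t,V(t))-\int_0^t(\Phi_t+\ell(s)\Phi_v)(s,V(s))ds$ is a supermartingale.
\end{lemma}

\pf Before $T_N$ the drift of $U(X)$ under $P$ is at most $\ell$. At $T_N$ the process $V$ jumps downwards. If $\Phi$ is smooth, the second-order term in It\^o's formula is nonpositive and the claim follows. The general case follows by mollification. \epf

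We now introduce the quantity that replaces a moment. For $0<1-\mu<\alpha<1$ and a random variable $\xi\ge0$, let
$$\phi(u)=\int_0^u(1\wedge v^{-\mu})dv,\qquad [\xi]=\sup_{M>0}M^\alpha E\phi(\xi/M).$$
Clearly $[s\xi]=s^\alpha[\xi]$ and $[\xi\vee\xi']\le[\xi]+[\xi']$. Since $\phi(1)=1$ and $\int_0^\infty\phi'(v)v^{-\alpha}dv<\infty$,
\begin{equation}\label{equiv}
\|\xi\|_{\alpha,\infty}^\alpha\le[\xi]\le C\|\xi\|_{\alpha,\infty}^\alpha.
\end{equation}
For $1-\mu\le\nu<\alpha$ and $\rho=\mu+\nu-1$, define
\begin{equation}\label{Theta}
\Theta(\nu)=\frac{\mu(1-\alpha)(\alpha-\nu)}{(1-\nu)(1-\alpha+\rho)(\alpha-\nu+\rho)}.
\end{equation}
In the linear case $\rho=0$ this equals $1$. The next lemma is a Halanay inequality for $[V(t)]$.

\begin{lemma}\label{Lladder}
For finitely many indices $i$, let $a_i>0$, $1-\mu\le\nu_i<\alpha$ and $\rho_i=\mu+\nu_i-1$. Suppose that
$$\ell\le V^\mu\sum_ia_i(Z_i^{\nu_i}-V^{\nu_i}),$$
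where the $Z_i\ge0$ are measurable processes. Suppose also that, for some $\zeta\in(0,1)$ and $C_0,\lambda_0\ge0$, we have $[V(s)]\le C_0$ for $s\le0$ and
\begin{equation}\label{input}
[Z_i(t)]\le\Theta(\nu_i)\Big(\zeta\sup_{t-2\tau\le s\le t}[V(s)]+C_0e^{-\lambda_0t}\Big).
\end{equation}
Then there are $C$ and $\lambda\ge0$, independent of $N$, $C_0$ and $\de$, such that for all $t\ge0$ and $M>0$,
\begin{gather}
[V(t)]\le CC_0e^{-\lambda t},\label{lad1}\\
P\Big(\sup_{t\le s\le t+1}V(s)>M\Big)\le CC_0e^{-\lambda t}M^{-\alpha}\Big(1+\sum_iM^{\rho_i}\Big).\label{lad2}
\end{gather}
If $\lambda_0>0$ and some $\rho_i=0$, one can take $\lambda>0$.
\end{lemma}

\pf Fix $i$ and drop it from the notation. Let $\Psi(u)=\int_0^u(v\wedge1)^\mu v^{\nu-1}dv$. Since $(v\wedge1)^\mu$ is nondecreasing,
\begin{equation}\label{sep}
\phi'(u)u^\mu(w^\nu-u^\nu)=(u\wedge1)^\mu(w^\nu-u^\nu)\le\nu(\Psi(w)-\Psi(u)).
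\end{equation}
We compare $\Psi$ with dilates of $\phi$. First,
$$\Psi'(v)\ge\phi'(v)-\rho\int_0^1\phi'(v/s)s^{\rho-1}ds.$$
For $v\ge1$ this holds because $\Psi'\ge\phi'$. For $v<1$, the part $v\le s\le1$ of the subtracted term already equals $1-v^\rho$. Second, splitting the integral below at $s=v\vee1$ shows that
$$\Psi'(v)\le1\wedge v^{\nu-1}=\frac{1-\nu}{\mu}\Big(\phi'(v)+\rho\int_1^\infty\phi'(v/s)s^{\nu-2}ds\Big).$$
Integrate both inequalities in $v$ and use $M^\alpha E\phi(\xi/(sM))\le s^{-\alpha}[\xi]$. With $e_i=(1-\alpha)/(1-\alpha+\rho_i)$, we get
\begin{align}
M^\alpha E\Psi_i(\xi/M)&\ge M^\alpha E\phi(\xi/M)-(1-e_i)[\xi],\label{low}\\
M^\alpha E\Psi_i(\xi/M)&\le\frac{1-\nu_i}{\mu}\Big(1+\frac{\rho_i}{\alpha-\nu_i}\Big)[\xi]=\frac{e_i}{\Theta(\nu_i)}[\xi].\label{up}
\end{align}

Now fix $M$, and put $\Lambda_i=\nu_ia_iM^{\rho_i}$ and $\Lambda=\sum_i\Lambda_i$. By (\ref{sep}),
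\begin{equation}\label{drift}
M^{-1}\phi'(V/M)\ell\le\sum_i\Lambda_i\big(\Psi_i(Z_i/M)-\Psi_i(V/M)\big).
\end{equation}
Apply Lemma \ref{Lito} to $e^{\Lambda t}\phi(v/M)$ and use (\ref{input}), (\ref{low}) and (\ref{up}). With $\zeta_1=1-(1-\zeta)\min_ie_i<1$, this gives
\begin{align*}
M^\alpha E\phi(V(t)/M)\le{}& C_0e^{-\Lambda t}\\
&+\int_0^t\Lambda e^{-\Lambda(t-s)}\Big(\zeta_1\sup_{s-2\tau\le u\le s}[V(u)]+C_0e^{-\lambda_0s}\Big)ds.
\end{align*}
The rate $\Lambda$ depends on the level $M$, but the gain $\zeta_1$ does not.

Let $W=\sup_{t\le T}e^{\lambda t}[V(t)]$, which is finite because $V$ is bounded. For $\lambda=0$, taking the supremum over $M$ and $t$ gives $W\le2C_0+\zeta_1W$. If some $\rho_i=0$, then $\Lambda\ge\Lambda_0:=\nu_ia_i$ for every $M$. For $0<\lambda<\Lambda_0\wedge\lambda_0$ we then have
$$W\le C_0+\frac{\Lambda_0}{\Lambda_0-\lambda}\big(\zeta_1e^{2\lambda\tau}W+C_0\big),$$
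and the coefficient of $W$ on the right is less than one for small $\lambda$. This proves (\ref{lad1}).

Finally, stop $\phi(V/M)$ when $V$ first exceeds $M$ in $[t,t+1]$. By (\ref{drift}) and (\ref{up}), the probability in (\ref{lad2}) is at most
$$M^{-\alpha}\Big([V(t)]+C\sum_i\Lambda_i\int_t^{t+1}[Z_i(s)]ds\Big).$$
Now (\ref{lad2}) follows from (\ref{input}) and (\ref{lad1}). \epf

\begin{theorem}\label{Tfree}
Let Assumptions \ref{A1} and \ref{A2} hold with $\nu<1$. Assume that for some $\alpha\in(\nu,1)$,
\begin{equation}\label{crit}
\Big(\frac ba\Big)^{\alpha/\nu}<\frac{\mu(1-\alpha)(\alpha-\nu)}{(1-\nu)(1-\alpha+\rho)(\alpha-\nu+\rho)}.
\end{equation}
Then for every delay and all initial data, the solution of (\ref{sdde}) is q.s. global and
$$\sup_{t\ge0}\VV\big(U(X(t))>M\big)\le CM^{-\alpha},\qquad M>0,$$
with $C$ independent of $\de$. In particular, $\sup_{t\ge0}\hE\,U(X(t))^s<\infty$ for $0<s<\alpha$.
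\end{theorem}

\pf Choose $\vartheta>(b/a)^{1/\nu}$ with $\vartheta^\alpha<\Theta(\nu)$. For $R$ large, $c+bz^\nu\le a(\vartheta z\vee R)^\nu$ for all $z\ge0$. Thus $\ell\le aV^\mu(Z^\nu-V^\nu)$ with $Z(t)=\vartheta V(r(t))\vee R$. Since $r(t)$ is nonrandom, the bound $[Z(t)]\le\vartheta^\alpha[V(r(t))]+[R]$ gives (\ref{input}).

As $\rho<\nu<\alpha$, the right side of (\ref{lad2}) tends to zero as $M\to\infty$. By (\ref{expl}), $T_N\to\infty$ a.s. It remains to let $N\to\infty$ in (\ref{lad1}) and use (\ref{equiv}). \epf

For $p\ge2$ put
$$\mathcal A_p(x,y,t)=x^Tf+G\big(2x^Tg+(p-1)|h|^2\big),$$
so that $\LL|x|^p\le p|x|^{p-2}\mathcal A_p$.

\begin{coro}\label{Cpoly}
Let Assumption \ref{A1} hold and let $2<k<q<p$. Assume that
$$\mathcal A_p\le K(1+|x|^2+|y|^2)-a_2|x|^k+b_2|y|^k,$$
where $K,b_2\ge0$, $a_2>0$ and
\begin{equation}\label{critp}
\Big(\frac{b_2}{a_2}\Big)^{q/k}<\frac{(p-2)(p-q)(q-k)}{(p-k)(p-q+k-2)(q-2)}.
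\end{equation}
Then $\sup_{t\ge0}\hE|X(t)|^s<\infty$ for $0<s<q$ and for every delay.
\end{coro}

\pf Absorb the quadratic terms into the terms of degree $k$ and a constant. Then apply Theorem \ref{Tfree} with $U=|x|^p$, $\mu=1-2/p$, $\nu=k/p$ and $\alpha=q/p$. \epf

For fixed $k$ and $q=(p+k)/2$, the bound on $b_2/a_2$ in (\ref{critp}) is $1-O(p^{-2})$. It thus approaches the bound $1$ that Razumikhin's argument gives without noise.

We turn to delay-dependent stability. The last term in (\ref{dd}) below arises when $y$ is replaced by $x$ in a globally Lipschitz part of the drift, as is done in \cite{FFMY,FHMS}.

\begin{assp}\label{A3}
There are $k>2$, $q_1,q_2\ge1$ and $p>q>k\vee q_1\vee2q_2$, and a function $\omega(t)=\omega_0e^{-\lambda_0t}$ with $\omega_0\ge0$ and $\lambda_0>0$, such that
\begin{gather}
|f|+|g|\le K(\omega(t)+|x|+|y|+|x|^{q_1}+|y|^{q_1}),\nonumber\\
|h|\le K(\omega(t)+|x|+|y|+|x|^{q_2}+|y|^{q_2}),\nonumber\\
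\mathcal A_p\le\omega(t)^2-a_1|x|^2+b_1|y|^2-a_2|x|^k+b_2|y|^k+\varpi|x||x-y|.\label{dd}
\end{gather}
Here the constants are nonnegative, $b_1<a_1$, $a_2>0$, and (\ref{critp}) holds.
\end{assp}

\begin{theorem}\label{Tstab}
Under Assumptions \ref{A1} and \ref{A3}, there is $\tau^*>0$ with the following property. For each $\tau<\tau^*$ there are $C,\lambda>0$ such that, for every delay and all initial data, the solution is q.s. global and
$$\VV(|X(t)|>R)\le C(\|\eta\|+\omega_0)^qR^{-q}e^{-\lambda t},\qquad t\ge0,\ R>0.$$
Moreover, $\hE|X(t)|^s$ decays exponentially for $0<s<q$, and
$$\limsup_{t\to\infty}\frac1t\log|X(t)|<0\quad\text{q.s.}$$
If $\varpi=0$, one can take $\tau^*=\infty$.
\end{theorem}

\pf Take $U=|x|^p$, $\mu=1-2/p$, $\alpha=q/p$, $\nu_1=2/p$ and $\nu_2=k/p$. Then $\rho_1=0$ and $\Theta(\nu_1)=1$. By treating large and bounded values of $|x|\vee|y|$ separately, we have for each $\e>0$
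$$\varpi|x||x-y|\le\e(|x|^2+|x|^k+|y|^k)+C_\e(1\wedge|x-y|)^2.$$
Put $D(t)=(1\wedge|X(t)-X(r(t))|)I_{\{t<T_N\}}$. It follows that
$$\ell\le V^\mu\sum_{i=1}^2p(a_i-\e)(Z_i^{\nu_i}-V^{\nu_i}),$$
where, for a constant $C$ depending on $\e$,
$$Z_1=\Big(\frac{b_1+\e}{a_1-\e}\Big)^{p/2}\big(V(r)\vee C\omega^p\vee CD^p\big),\qquad Z_2=\Big(\frac{b_2+\e}{a_2-\e}\Big)^{p/k}V(r).$$
Fix $\e$ so small that the $\alpha$th powers of the two prefactors are less than $\Theta(\nu_1)$ and $\Theta(\nu_2)$, respectively.

We claim that for $\tau\le1$,
\begin{equation}\label{incr}
[D(t)^p]\le C\tau\sup_{t-2\tau\le s\le t}[V(s)]+C(\|\eta\|+\omega_0)^qe^{-\lambda_0t}.
\end{equation}
Let $\Xi=\omega(t)+\sup_{t-2\tau\le s\le t}\|V(s)^{1/p}\|_{q,\infty}$. Split each coefficient, in proportion to its growth bound, into a part bounded by $K(\omega+|x|+|y|)$ and a part of degree $q_1$ or $q_2$. Multiply these parts by $I_{\{s<T_N\}}$. On $\{t<T_N\}$, the difference $X(t)-X(r(t)^+)$ is then a sum of Lebesgue integrals of degree $m\in\{1,q_1\}$ and It\^o integrals of degree $m\in\{1,q_2\}$.

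Since $q>q_1\vee2q_2$, Lemma \ref{Lweak} shows that each such integral $Y$ satisfies $\|Y\|_{q/m,\infty}\le C\tau\Xi^m$ or $\|Y\|_{q/m,\infty}\le C\tau^{1/2}\Xi^m$, respectively. As $1\wedge|Y|\le|Y|^{1/m}$, in both cases
$$\|1\wedge|Y|\|_{q,\infty}\le C\tau^{1/q}\Xi.$$
Also $|X(r(t)^+)-X(r(t))|\le2\|\eta\|I_{\{t\le1\}}$. Together with (\ref{equiv}), this proves (\ref{incr}).

Hence (\ref{input}) holds for small $\tau$, with $C_0=C(\|\eta\|+\omega_0)^q$. If $\varpi=0$, the term $D$ is absent and no restriction on $\tau$ is needed. Global existence and the tail bound follow as in Theorem \ref{Tfree}, now with $\lambda>0$. The moment bound follows by integrating the tail. Finally, take $t=n$ and $M=e^{-\lambda n/(2\alpha)}$ in (\ref{lad2}), let $N\to\infty$, and apply the Borel--Cantelli lemma under each $P$. \epf

\section{Boundedness under a Bound on the Rate of the Delay}

We say that a delay has \emph{rate at most} $\bar\de\in[0,1]$ if $\de(t)-\de(s)\le\bar\de(t-s)$ for $s\le t$. Equivalently,
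\begin{equation}\label{rate}
r(t)-r(s)\ge\kappa(t-s),\qquad\kappa:=1-\bar\de.
\end{equation}
For a differentiable delay this is the condition $\dot\de\le\bar\de$.

\begin{theorem}\label{Trate}
Let $0\le\mu<1$, $\nu\ge1$ and $\rho=\mu+\nu-1>0$. Let $\gamma$ be given by (\ref{gamma}), and fix $\gamma'>\gamma$ and $0<s<1$. There is $c_*=c_*(\mu,\nu,\gamma',s)>0$ with the following property. If Assumptions \ref{A1} and \ref{A2} hold, the delay has rate at most $\bar\de<1$, and
$$b/a\le c_*(1-\bar\de)^{\gamma'},$$
then every solution of (\ref{sdde}) is q.s. global and $\sup_{t\ge0}\hE\,U(X(t))^s<\infty$.
\end{theorem}

\pf Choose $\alpha\in(s,1)$ and $\beta\in(0,\alpha/\nu)$ such that
\begin{equation}\label{ab}
\frac{\nu(1-\beta)}{\alpha+\rho(1-\beta)}\le\gamma'.
\end{equation}
This is possible because the left side tends to $\gamma$ as $(\alpha,\beta)\to(1,1/\nu)$. In this proof $C$ depends only on $\mu,\nu,\alpha,\beta$.

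Replacing $V(t)$ by $(a\tau\rho/2)^{1/\rho}V(\tau t)$, we may suppose that $\tau=1$ and $a=2/\rho$. This changes neither $b/a$ nor $\kappa$. Put $\vartheta=(2b/a)^{1/\nu}$, which is at most one if $c_*\le1/2$. Then
$$\ell\le\frac2\rho V^\mu(Z^\nu-V^\nu),\qquad Z(t)=\vartheta V(r(t))\vee R,$$
for a constant $R\ge1$, which we choose so that also $V\le R$ on $[-1,0]$.

A \emph{cell of rank} $j\ge0$ is an interval $I=[i2^{-j},(i+1)2^{-j})$ with $i\ge0$ an integer. Its length is the natural lifetime of the level $M_j=2^{j/\rho}$. Put $\pi(I)=P(\sup_IV>M_j)$. Let $S$ be the least constant such that
\begin{equation}\label{S}
\pi(I_1)+\cdots+\pi(I_n)\le Sn^\beta M_j^{-\alpha}
\end{equation}
whenever $I_1,\dots,I_n$ are distinct cells of a common rank $j$ inside one cell of rank zero. Since $V$ is bounded, $S<\infty$. We shall bound $S$ independently of $N$.

\emph{Step 1: a test function.} For $d>0$ let $u(d,v)=v(1+dv^\rho)^{-1/\rho}$, and let $u(\infty,v)=0$. This function is increasing and concave in $v$, and
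$$u\le v\wedge d^{-1/\rho},\qquad u_v=(u/v)^{1+\rho},\qquad u_d=-u^{1+\rho}/\rho.$$
If $d$ decreases at unit speed, the drift of $u(d,V)$ in Lemma \ref{Lito} is at most
\begin{equation}\label{udrift}
\rho^{-1}u^{1+\rho}\big(2(Z/V)^\nu-1\big)\le C(d^{-1/\rho}\wedge Z)^\mu Z^\nu.
\end{equation}
Indeed, the left side is positive only if $V<2^{1/\nu}Z$, and $u^{1+\rho}V^{-\nu}\le u^\mu$. At $V=0$ it is understood by continuity.

\emph{Step 2: counting the high cells.} Fix cells $I_1,\dots,I_n\subset[n_0,n_0+1)$ of rank $j$, with right endpoints $t_1<\cdots<t_n$. Define
$$s_i=\inf\{t\in I_i:V(t)>M_j\}\wedge t_i,\qquad d_i(t)=t_i+2^{-j}-t.$$
Set also $s_0=(n_0-1)^+$ and $s_{n+1}=d_{n+1}=\infty$. Let
\begin{align*}
\Delta_i&=u(d_i(s_i),V(s_i))-u(d_{i+1}(s_i),V(s_i)),\\
Y(t)&=u(d_i(t),V(t))+\Delta_1+\cdots+\Delta_{i-1}\quad\text{for }s_{i-1}\le t<s_i.
\end{align*}
The changes of index cause no jumps in $Y$, and $0\le\Delta_i\le M_j$.

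If $\sup_{I_i}V>M_j$, then $V(s_i)\ge M_j$. Moreover, $d_i(s_i)\le2^{1-j}$ and $d_{i+1}\ge d_i+2^{-j}$. In that case the formula for $u_d$ gives $\Delta_i\ge M_j/C$. Consequently
\begin{equation}\label{count}
M_j\sum_{i=1}^n\pi(I_i)\le C\,EY(n_0+1).
\end{equation}
Also $Y(s_0)\le R$, since either $s_0=0$ or $d_1(s_0)\ge1$.

\emph{Step 3: a partition of time.} Call a cell of rank $l<j$ \emph{near} if it, or the next cell of rank $l$ to its right, contains some $I_i$. There are at most $2n$ near cells of each rank. Start with the cells of rank zero in $[s_0,n_0+1)$, and bisect near cells until none is left. We obtain a partition in which the set $\mathcal J_l$ of cells of rank $l\le j$ has at most $4n$ elements.

Let $J\in\mathcal J_l$. The function $d_i$ in use is at least $2^{-l}$ on $\bar J$, so $u\le M_l$ there. At most two of the times $s_i$ lie in $(\inf J,\sup J]$, and none does if $l<j$. Hence
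\begin{equation}\label{cap}
Y(\sup J)-Y(t)\le3M_l\quad\text{for }t\in\bar J.
\end{equation}
Put $\psi(w)=(1\wedge w)^\mu w^\nu$ and
$$\xi_J=2^l\int_J\psi(Z(t)/M_l)I_{\{Z(t)>R\}}dt.$$
Use Lemma \ref{Lito} and (\ref{udrift}) until the running value of $\xi_J$ reaches one, and use (\ref{cap}) from then on. This gives
$$E\big(Y(\sup J)-Y(\inf J)\big)\le CR^{1+\rho}|J|+CM_lE(1\wedge\xi_J).$$
Summing over the partition and using (\ref{count}), we find
\begin{equation}\label{sum}
M_j\sum_{i=1}^n\pi(I_i)\le CR^{1+\rho}+C\sum_{l=0}^jM_l\sum_{J\in\mathcal J_l}E(1\wedge\xi_J).
\end{equation}

\emph{Step 4: the delayed term.} Fix $l$ and let $w_m=\vartheta M_m/M_l$ for $m\ge0$. If $Z(t)>R$, then $r(t)>0$ and $M_m<V(r(t))\le M_{m+1}$ for some $m\ge0$. For that $m$ we have $\psi(Z(t)/M_l)\le C\psi(w_m)$. Since $z\mapsto1\wedge z$ is subadditive,
\begin{equation}\label{weights}
\sum_{J\in\mathcal J_l}E(1\wedge\xi_J)\le C\sum_{m\ge0}\ \sum_{I\text{ of rank }m}W(I)\pi(I),
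\end{equation}
where the nonrandom weights are
$$W(I)=\sum_{J\in\mathcal J_l}1\wedge\big(\psi(w_m)2^l|J\cap r^{-1}(I)|\big).$$
For fixed $m$ their total is at most $4n\psi(w_m)$.

Put $Q=\vartheta^\rho/\kappa$. By (\ref{rate}), $r^{-1}(I)$ is an interval of length at most $2^{-m}/\kappa=2^{-l}Qw_m^{-\rho}$. Thus $W(I)\le Qw_m$ if $w_m\le1$. If $w_m\ge1$, this interval meets at most $2+Q$ cells of rank $l$. In both cases
$$W(I)\le W_*:=(2+Q)(1\wedge w_m).$$
The cells with positive weight lie in $[n_0-2,n_0+1)$. Therefore (\ref{S}) and H\"older's inequality give
\begin{align*}
\sum_{I\text{ of rank }m}W(I)\pi(I)&\le3SM_m^{-\alpha}\int_0^{W_*}\big(\#\{I:W(I)>z\}\big)^\beta dz\\
&\le3SM_m^{-\alpha}W_*^{1-\beta}\big(4n\psi(w_m)\big)^\beta.
\end{align*}
Since $M_m^{-\alpha}=\vartheta^\alpha M_l^{-\alpha}w_m^{-\alpha}$, the right side of (\ref{weights}) is at most
$$CSn^\beta\vartheta^\alpha(2+Q)^{1-\beta}M_l^{-\alpha}\Big(\sum_{w_m\le1}w_m^{1+\rho\beta-\alpha}+\sum_{w_m>1}w_m^{\nu\beta-\alpha}\Big).$$
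Both geometric sums are at most $C$, because $\nu\beta<\alpha<1$.

\emph{Step 5: conclusion.} Insert this bound into (\ref{sum}) and use $\sum_{l\le j}M_l^{1-\alpha}\le CM_j^{1-\alpha}$. By the definition of $S$,
$$S\le CR^{1+\rho}+C\big(\vartheta^\alpha+\vartheta^{\alpha+\rho(1-\beta)}\kappa^{\beta-1}\big)S.$$
We have $\vartheta^\nu\le2c_*\kappa^{\gamma'}$. By (\ref{ab}), the coefficient of $S$ on the right is at most $1/2$ if $c_*$ is small. Then $S\le CR^{1+\rho}$, independently of $N$ and $P$.

Taking $n=2^j$ in (\ref{S}) shows that $V$ exceeds $M_j$ in a given cell of rank zero with probability at most $SM_j^{\rho\beta-\alpha}$. This tends to zero as $j\to\infty$, because $\rho<\nu$. By (\ref{expl}) the solution is global. Taking $n=1$ and letting $N\to\infty$ gives $\sup_t\VV(U(X(t))>M)=O(M^{-\alpha})$, which proves the theorem. \epf

\section{Instability of $G$-SDDEs with Fast Varying Delays}

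We now show that the threshold $\nu=1$ and the exponent $\gamma$ are sharp. The noise will produce rare high values at prescribed times, and the delay will feed the values at these times back in quick succession. Both constructions use the following framework. Fix $p\ge2$, $\rho>0$, $\tau>0$ and $0<\e\le\tau/2$.

\medskip\emph{The equation.} Let $d=1$ and $U=|x|^p$. Given functions $F(v,z)$ and $\Sigma(v,t)$, write $v=|x|^p$ and $z=|y|^p$, and set
\begin{equation}\label{coef}
f=\frac{xF(v,z)}{pv},\qquad h=\frac{x\Sigma(v,t)}{pv},\qquad g=-\frac{(p-1)h^2}{2x},
\end{equation}
all equal to zero at $x=0$. Then $2U_xg+U_{xx}h^2=0$, so $\LL U=F(U(x),U(y))$. In this section $V=|X|^p$ and $Z(t)=V(r(t))$. Under every $P$,
$$dV(t)=F(V(t),Z(t))dt+\Sigma(V(t),t)dB(t).$$
Both drifts used below satisfy $F(v,z)\ge-2(v\vee1)^{1+\rho}$, and they are bounded above when $z$ is bounded. As our delays are at least $\tau/2$, the solutions are global by the method of steps.

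\medskip\emph{The noise.} Let $2\le v_0\le v_1$, and put
$$d_0=\frac{v_0}{32(3v_1)^{1+\rho}},\qquad\Lambda^2=\frac{160v_1^3}{\underline\sigma^2v_0d_0}.$$
A \emph{gamble from $v_0$ to $v_1$} is a nonrandom time interval of length $d_0$ on which $\Sigma(\cdot,t)$ equals $\Lambda$ on $[3v_0/4,2v_1]$, vanishes outside $(v_0/2,5v_1/2)$, and interpolates linearly in between. The gamble \emph{succeeds} if $V\ge v_1$ at its end. Outside the gambles, $\Sigma=0$.

\begin{lemma}\label{Lgamble}
{\rm(i)} If $V(s)\ge v\ge1$, then $V\ge v/2$ on $[s,s+v^{-\rho}/4]$, as long as no gamble takes place.

{\rm(ii)} If a gamble from $v_0$ to $v_1$ starts at time $s$, then on $\{V(s)\ge v_0\}$ its conditional probability of success given $\mathcal F_s$ is at least $v_0/(64v_1)$.
\end{lemma}

\pf For (i), note that the drift is at least $-2v^{1+\rho}$ while $V\le v$.

For (ii), we condition on $\mathcal F_s$. While $V\le3v_1$, the drift can lower $V$ by at most $v_0/16$ during the whole gamble. Suppose first that $V(s)<2v_1$. Stop $V$ when it leaves $(3v_0/4,2v_1)$ or when the gamble ends. Let $P_1$ be the probability of an exit at $2v_1$, and $P_0$ the probability of no exit. It\^o's formula for $V$ and $V^2$ gives
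$$\tfrac{15}{16}v_0\le\tfrac34v_0+2v_1(P_0+P_1),\qquad\underline\sigma^2\Lambda^2d_0P_0\le5v_1^2.$$
Hence $P_0\le v_0/(32v_1)$ and $P_1\ge v_0/(16v_1)$.

Now start from a time in the gamble at which $V\ge2v_1$. Let $P_2$ be the conditional probability of reaching $v_1$ before the gamble ends. There is no noise near $3v_1$, so Tanaka's formula for $V\wedge3v_1$ has no local time term. Optional stopping gives $2v_1-v_0/16\le3v_1-2v_1P_2$, whence $P_2\le3/4$. This proves (ii). \epf

\emph{The delay.} Let $0\le\kappa\le1/2$, $T=\tau-\e/2$ and $W_l=[lT,lT+\e/2]$ for $l\ge-1$. Stage $l\ge0$ takes place in $W_l$. From time $lT$ until some time $t'\in W_l$, we shall prescribe $r$ with values in $W_{l-1}$ and subject to (\ref{rate}). We say that the point $r(t)$ is \emph{read} at time $t$. On $[t',(l+1)T)$ we put
$$r(t)=(t-\tau)\vee\big(r(t'-)+\kappa(t-t')\big),$$
which is at most $lT$. The resulting delay has rate at most $1-\kappa$, and its values lie in $[\tau-\e,\tau]$.

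\begin{theorem}\label{Tjit}
Let $p\ge2$, $\rho>0$, $0<\theta<1/2$ and $0<\e\le\tau/2$. There is a scalar equation (\ref{sdde}) which satisfies Assumption \ref{A1}, the growth bounds
$$|f|+|g|\le C(|x|+|x|^{1+p\rho}),\qquad|h|\le C|x|^{1+p\rho/2},$$
and, with $U=|x|^p$, the inequality
\begin{equation}\label{halanay}
\LL U\le(1+U(x)^\rho)\big(\theta U(y)-U(x)\big),
\end{equation}
and which has the following properties.

{\rm(i)} For every constant delay and all initial data, $\hE|X(t)|^p$ decays exponentially.

{\rm(ii)} There are a delay of rate at most $1$ with values in $[\tau-\e,\tau]$, constant initial data, and nonrandom times $t_m\to\infty$ with $t_m\le3m\tau$, such that
\begin{equation}\label{blow}
\mathcal V\big(|X(t_m)|^p\ge2^m\text{ for all }m\ge1\big)\ge1/2.
\end{equation}
\end{theorem}

\pf Take $\kappa=0$ and
$$F(v,z)=(1+v^\rho)\big((\theta z)\wedge(Kv)-v\big),$$
with $K\ge2$ to be chosen. Then (\ref{halanay}) holds. With $H=U+U^{1+\rho}$, it implies
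\begin{equation}\label{KH}
\LL U\le-(1-\theta)H(x)+\theta H(y).
\end{equation}
For a constant delay $\de$, choose $\lambda>0$ with $\lambda+\theta e^{\lambda\de}\le1-\theta$. It\^o's formula and a shift of the time integral then show that $e^{\lambda t}\hE\,U(X(t))$ is bounded. This is the argument of \cite{HMS}, and it proves (i).

For (ii), observe that
\begin{equation}\label{charge}
F(v,z)\ge(1+v^\rho)\big(w\wedge(K-1)v\big)\quad\text{if }v\le w\le\theta z/2.
\end{equation}
Put $L=8/\theta$ and $\Gamma=4L^3$, and fix an integer $J\ge96\Gamma^{1+\rho}/\theta^2$. For a number $y_j\ge2L^2$, write
$$w_j=\theta y_j/2,\qquad d_j=\frac1{w_j}\int_1^{w_j}v^{-\rho}dv.$$
Since $\rho>0$, $d_j\to0$ as $y_j\to\infty$. We can therefore choose $y_1,\dots,y_J$ successively so that
\begin{equation}\label{sparse}
y_{j+1}\ge2y_j,\qquad d_{j+1}+\cdots+d_J\le w_j^{-\rho}/4\qquad(1\le j<J).
\end{equation}
Next choose $K\ge y_J+1$, and then $A_0\ge1$, so large that
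\begin{equation}\label{takeoff}
\int_{e^{-2\tau}}^\infty\frac{dv}{(K-1)v(1+v^\rho)}+\frac1w\int_0^w\frac{dv}{1+v^\rho}\le\frac\e4\quad\text{for all }w\ge A_0.
\end{equation}
Take $\eta=(L^3A_0)^{1/p}$ and $t_0=-T$.

Cycle $m\ge0$ consists of three consecutive stages. Write $A=2^mA_0$ and $n=n_0(m+1)^2$, where the integer $n_0$ is chosen below. The schedule of the cycle is nonrandom. We analyse it on the event that $V(t_i)\ge2^iL^3A_0$ for all $i\le m$, where $t_i$ is the end of cycle $i-1$ for $i\ge1$.

The $l$th stage of the cycle, $l=1,2,3$, begins with a run-up of length $\e/4$ during which a single point is read. For $l=1$ this point is $t_m$. For $l=2,3$ it is the end of the previous run-up. We claim that
\begin{equation}\label{floor}
V\ge L^{3-l}A\quad\text{from the end of the run-up to the end of stage }l.
\end{equation}
By induction, all the values read in stage $l$ are at least $L^{4-l}A$. The preceding stage ended with $V\ge1$, and $F\ge-2v$ for $v\le1$, so the run-up starts with $V\ge e^{-2\tau}$. By (\ref{charge}) and (\ref{takeoff}), $V$ reaches $L^{3-l}A$ during the run-up. Below this level the drift is positive, and the stages described next have no noise there. This proves (\ref{floor}).

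\emph{First stage.} We continue to read $t_m$. For each pair $(i,j)$ with $1\le i\le n$ and $1\le j\le J$, in lexicographic order, we wait for a time $A^{-\rho}$ and then gamble from $2L^2A$ to $y_jA$. By (\ref{charge}) and (\ref{floor}), $V\ge2L^2A$ after each wait. Let $E_{ij}$ be the event of success. By Lemma \ref{Lgamble}, its conditional probability is at least $1/y_j$. Chebyshev's inequality for the compensated sum shows that
\begin{equation}\label{lln}
\sum_{i,j}y_jI_{E_{ij}}\ge nJ/2
\end{equation}
fails with conditional probability at most $4y_J^2/(nJ)$.

\emph{Second stage.} We read the endpoints of the gambles in order, spending a time $d_jA^{-\rho}$ on gamble $(i,j)$. Let $\zeta_i$ be the value of $V$ when the reading of $(i,J)$ ends. On $E_{ij}$, (\ref{charge}) gives $F\ge w_jAV^\rho$ during the reading of $(i,j)$, as long as $A\le V\le w_jA$. Thus $V\ge w_jA$ when that reading ends. By (\ref{sparse}) and Lemma \ref{Lgamble}(i),
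$$\zeta_i\ge\frac{\theta A}4\max_jy_jI_{E_{ij}}\ge\frac{\theta A}8\sum_jy_jI_{E_{ij}}.$$

\emph{Third stage.} We read the $n$ points at which $\zeta_1,\dots,\zeta_n$ were taken, each for a time $(\Gamma A)^{-\rho}/(4n)$. During the $i$th reading, as long as $A\le V\le\Gamma A$,
$$F\ge A^\rho\big((\theta\zeta_i)\wedge(KA)\big)-2(\Gamma A)^{1+\rho}\ge A^{1+\rho}\Big(\frac{\theta^2}8\sum_jy_jI_{E_{ij}}-2\Gamma^{1+\rho}\Big).$$
Suppose that (\ref{lln}) holds. If $V$ stayed below $\Gamma A$ during these readings, it would increase by at least
$$\tfrac14\Gamma^{-\rho}A\big(\theta^2J/16-2\Gamma^{1+\rho}\big)\ge\Gamma A,$$
which is impossible. So $V\ge\Gamma A$ at some time during the readings. Lemma \ref{Lgamble}(i) then gives $V(t_{m+1})\ge2L^3A$ at their end $t_{m+1}$.

Choose $n_0$ so that the probabilities of failure sum to at most $1/2$. After its run-up, each stage lasts at most $2nJA^{-\rho}$. This is at most $\e/4$ for all $m$ once $A_0$ is enlarged, so the stages fit into their windows. This proves (\ref{blow}).

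It remains to check the coefficients. In cycle $m$ we have $\Sigma\le CA^{1+\rho/2}$, and $\Sigma$ vanishes for $v\le A$. This gives the growth bounds for $g$ and $h$, and the bound for $f$ is immediate. On a bounded set of $v$ only finitely many functions $\Sigma(\cdot,t)$ occur. Finally, $x\big((\theta|y/x|^p)\wedge K\big)$ is Lipschitz, being positively homogeneous of degree one and Lipschitz on the unit circle. Hence Assumption \ref{A1} holds. \epf

The second construction respects a rate bound below one. Slow readings lengthen an interval on which $V$ is large, and the added length is then exchanged for height.

\begin{theorem}\label{Tsharp}
Let $0\le\mu<1$, $\nu>1$ and $\rho=\mu+\nu-1$. Put $C_1=1+8/(1-\mu)$, and suppose that $\bar\de<1$ and
$$2^{\nu+1}C_1(1-\bar\de)^\gamma<\theta\le1.$$
For any $p\ge2$ and $0<\e\le\tau/2$, there is a scalar equation with coefficients of polynomial growth which satisfies Assumptions \ref{A1} and \ref{A2} with $U=|x|^p$ and $b/a=\theta$, and which has the following property. For some smooth delay with $\dot\de\le\bar\de$ and values in $[\tau-\e,\tau]$, and some constant initial data, (\ref{blow}) holds along nonrandom times $t_m\to\infty$.
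\end{theorem}

\pf Take
\begin{equation}\label{F2}
F(v,z)=(v\wedge v^\mu)(1+\theta z^\nu-v^\nu).
\end{equation}
Then Assumption \ref{A2} holds with $a=c=1$ and $b=\theta$. There is no noise for $v\le1$, and $F\ge0$ there. Hence $V\ge1$ at all times if $V(0)\ge1$. Put
$$\chi=\frac12\Big(\frac\theta{2C_1}\Big)^{1/\nu},\qquad N_*=2^{-\rho-3},\qquad\kappa=1-\bar\de,\qquad Q=\frac{\chi^\rho}\kappa,\qquad\nu'=\frac\nu{\nu-1}.$$
Since $\gamma=\nu/(\rho+\nu')$, the hypothesis says that $\kappa<\chi^{\rho+\nu'}$. In particular $\kappa\le1/2$, and we may fix $\Gamma$ with
$$1<\chi^{-\nu'}<\Gamma<Q.$$

We first prove the following fact, valid in the absence of gambles when $\chi A\ge1$.

\smallskip
$(*)$ \emph{If the mean of $Z^\nu$ over an interval of length $N_*(\chi A)^{-\rho}$ is at least $A^\nu/2$, then $V\ge\chi A$ on the next closed interval of the same length.}
\smallskip

Let $w=2\chi A$. The length in question is $w^{-\rho}/8$, and the mean of $\theta Z^\nu$ is at least $C_1w^\nu$. If $V<w$ throughout the first interval, then $V^{1-\mu}/(1-\mu)$ increases there by at least
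$$(C_1-1)w^{\nu-\rho}/8=w^{1-\mu}/(1-\mu),$$
which is impossible. So $V\ge w$ at some point of that interval, and Lemma \ref{Lgamble}(i) gives $(*)$.

An \emph{$(A,N)$-plateau} is a nonrandom interval of length $NA^{-\rho}$ on which $V\ge A$. Reading it at speed $\kappa$ takes a time $QN(\chi A)^{-\rho}$. If $N\ge N_*$, we can apply $(*)$ to every subinterval of length $N_*(\chi A)^{-\rho}$ of the reading time. This produces a $(\chi A,QN)$-plateau.

Take $\eta=A_0^{1/p}$. Cycle $m\ge0$ starts from an $(A_m,N_*)$-plateau, the first of which lies in $W_{-1}$. For a large integer $j_0$, put
$$j=j_0+m,\qquad A'=\chi^jA_m,\qquad M=\Gamma^j,\qquad n=\lfloor Q^jN_*\rfloor.$$
In each of the first $j$ stages we read the latest plateau at speed $\kappa$. The first $j-1$ of these stages have no noise and produce new plateaus.

The reading in the $j$th stage contains $n$ consecutive intervals of length $(A')^{-\rho}$. In each of them we wait for a time $N_*(A')^{-\rho}$, after which $V\ge A'$ by $(*)$. We then gamble from $A'$ to $MA'$, and mark the following interval of length $(MA')^{-\rho}/4$. These three steps fit into the time $(A')^{-\rho}$. After a success, $V\ge MA'/2$ on the marked interval. By Lemma \ref{Lgamble}, the number of successes stochastically dominates a binomial variable with parameters $n$ and $1/(64M)$. It is therefore at least $n/(128M)$, except with conditional probability at most $256M/n$.

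For the last stage of the cycle, put
$$A''=\tfrac12MA'(128M)^{-1/\nu},\qquad A_{m+1}=\chi A''.$$
We read the $n$ marked intervals at constant speed, skipping the gaps, in a total time $N_*A_{m+1}^{-\rho}$. The speed is at least $n(\chi/2)^\rho(128M)^{-\rho/\nu}$. This exceeds $1$ when $j_0$ is large, because then $n\ge M$, and $\rho<\nu$. So (\ref{rate}) holds. If there were at least $n/(128M)$ successes, the mean of $Z^\nu$ is at least $(A'')^\nu$. Then $(*)$ produces an $(A_{m+1},N_*)$-plateau.

For a constant $c_0>0$ we have
$$A_{m+1}=c_0\big(\chi\Gamma^{1/\nu'}\big)^{j_0+m}A_m,\qquad\text{where }\chi\Gamma^{1/\nu'}>1.$$
Choose $j_0$ so large that $M\ge2$ and $A_{m+1}\ge2A_m$ for all $m$. Since the probability of failure in cycle $m$ is $O((\Gamma/Q)^{j_0+m})$, we may also require these probabilities to sum to at most $1/2$. Now $\log(A_m/A_0)$ grows quadratically in $m$. Hence, for large $A_0$ and all $m$,
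$$A'\ge M,\qquad\kappa^{-j}A_m^{-\rho}\le\e/2.$$
The first inequality justifies each use of $(*)$ and of Lemma \ref{Lgamble}. The second shows that each stage, together with its plateau, fits into its window. Choosing $t_m$ in the $(A_m,N_*)$-plateau gives (\ref{blow}).

In cycle $m$, $\Sigma$ vanishes for $v\le A'/2$. As $MA'\le(A')^2$, it is bounded by a constant times a fixed power of $A'$. Since $A'\to\infty$, the coefficients (\ref{coef}) have polynomial growth and satisfy Assumption \ref{A1}.

Finally, $\de$ is piecewise linear with isolated breakpoints. Smooth it near each breakpoint with a narrow symmetric mollifier. This preserves its range and the bound on its rate. The mollifiers can be taken so narrow that at most half of any interval used above to bound a mean of $Z^\nu$ is affected. Every application of $(*)$ had a factor $2$ to spare, so the proof remains valid. \epf

We can now collect the results. Fix $\mu$ and $\nu$ as in Assumption \ref{A2}. For $\bar\de\in[0,1]$, call $\theta>0$ \emph{admissible} if Assumptions \ref{A1} and \ref{A2} with $b/a\le\theta$ imply that all solutions are bounded in capacity, for every $\tau$ and every delay of rate at most $\bar\de$. Let $\theta^*(\bar\de)$ be the supremum of the admissible numbers, with $\sup\emptyset=0$.

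\begin{coro}\label{Cmain}
We have $\theta^*(1)>0$ if and only if $\nu<1$. If $\nu\ge1$, then
$$\lim_{\bar\de\uparrow1}\frac{\log\theta^*(\bar\de)}{\log(1-\bar\de)}=\frac{\nu(\nu-1)}{\nu+\rho(\nu-1)}.$$
\end{coro}

\pf For $\nu<1$, use Theorem \ref{Tfree}. For $\nu>1$, the limit follows from Theorems \ref{Trate} and \ref{Tsharp}, and then $\theta^*(1)=0$ because $\theta^*$ is nonincreasing.

Let $\nu=1$, so that $\rho=\mu$. The drift in Theorem \ref{Tjit} is at most $2Kv$ for $v\le1$, and at most $v^\rho(2\theta z-v)$ for $v\ge1$. Thus Assumption \ref{A2} holds with $a=1$, $b=2\theta$ and $c=2K+1$, which shows that $\theta^*(1)=0$. The drift (\ref{F2}) with $\theta=1$, no noise and no delay has unbounded solutions, so $\theta^*\le1$. Theorem \ref{Trate} now shows that the limit is zero. \epf

\begin{rmk}{\rm
The condition $p>k$ in Corollary \ref{Cpoly} cannot be removed. For scalar equations, $\LL|x|^p=p|x|^{p-2}\mathcal A_p$. Hence Theorem \ref{Tjit} with $p=k$ and $\rho=1-2/k$ gives unbounded solutions with $b_2/a_2$ arbitrarily small. The same equations serve for $2\le p<k$, since $\mathcal A_p\le\mathcal A_k$.}
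\end{rmk}

\section{Examples for $G$-SDDEs}

\begin{expl}{\rm
Consider (\ref{ex}) with $\bar\sigma\le1$, and take $p=8$, $q=6$, $k=4$, $q_1=3$ and $q_2=2$. Then
\begin{align*}
\mathcal A_8&\le-x^4-xy+\frac72\Big(\frac14y^2+\frac12e^{-t}\Big)^2\\
&\le\frac74e^{-2t}-x^2-x^4+\frac7{16}y^4+|x||x-y|.
\end{align*}
The right side of (\ref{critp}) equals $3/8$, and $(7/16)^{3/2}<0.29$. By Corollary \ref{Cpoly}, all upper moments of order less than $6$ are bounded, for every bounded measurable delay. By Theorem \ref{Tstab}, if $\tau$ is small enough, these moments decay exponentially and the paths do so quasi surely. This includes the sampled delay $\de(t)=t-\tau\lfloor t/\tau\rfloor$.}
\end{expl}

\begin{expl}{\rm
The example in \cite{FFMY} uses (\ref{Khas}) with $U=x^6$ and a polynomial $H$ of degree $8$. After the lower-order terms are absorbed, such a pair corresponds to $\mu=0$, $\nu=4/3$ and $\rho=1/3$, so $\gamma=4/13$. For any equation (\ref{sdde}) with this pair and any $0<s<6$, Theorem \ref{Trate} bounds $\hE|X(t)|^s$ under the condition
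$$c_3\le c_*c_2(1-\bar\de)^{\gamma'},$$
where $\gamma'>4/13$ is arbitrary and $c_*>0$ depends on $\gamma'$ and $s$. By Theorem \ref{Tsharp}, no exponent below $4/13$ is possible.

Moreover, Theorem \ref{Tjit} with $p=6$ and $\rho=1/3$ gives an equation with drift of cubic growth and diffusion of quadratic growth. By (\ref{KH}), it satisfies the first inequality in (\ref{Khas}) with $H=x^6+x^8$, $c_1=0$ and $c_3/c_2$ as small as we wish. It is exponentially stable for all constant delays, yet it has exponentially growing solutions for a delay with values in $[\tau-\e,\tau]$.}
\end{expl}

\section{Conclusion}

For the power-type inequalities (\ref{power}), the exponent $\nu$ decides whether the rate of a nonrandom delay must be restricted. If $\nu<1$, an explicit bound on $b/a$ suffices for all measurable delays. If $\nu\ge1$, some restriction is unavoidable, and the admissible ratio is $(1-\bar\de)^{\gamma+o(1)}$ with $\gamma$ given by (\ref{gamma}).

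Some questions remain. We have not found the best constant in (\ref{crit}) or a closed form for $\tau^*$. Theorem \ref{Trate} covers neither the endpoint $\gamma'=\gamma$ nor the moment $\hE\,U$ itself, which (\ref{Khas}) does control. Finally, our unstable equations have time-dependent coefficients $g$ and $h$, and we do not know whether $\gamma$ is also the sharp exponent within the class of autonomous equations.

\begin{thebibliography}{99}

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{DM} H. Dong, X. Mao, Advances in stabilization of highly nonlinear hybrid delay systems, Automatica 136 (2022), 110086.

\bibitem{FFMY} C. Fei, W. Fei, X. Mao, L. Yan, Delay-dependent asymptotic stability of highly nonlinear stochastic differential delay equations driven by $G$-Brownian motion, arXiv:2004.13229 (2020).

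\bibitem{FFY} C. Fei, W. Fei, L. Yan, Existence and stability of solutions to highly nonlinear stochastic differential delay equations driven by $G$-Brownian motion, Appl. Math. J. Chinese Univ. 34 (2019), 184--204.

\bibitem{FHMS} W. Fei, L. Hu, X. Mao, M. Shen, Delay dependent stability of highly nonlinear hybrid stochastic systems, Automatica 82 (2017), 165--170.

\bibitem{Gao} F. Gao, Pathwise properties and homeomorphic flows for stochastic differential equations driven by $G$-Brownian motion, Stochastic Process. Appl. 119 (2009), 3356--3382.

\bibitem{Gra} L. Grafakos, Classical Fourier Analysis, 3rd ed., Springer, 2014.

\bibitem{Hal} A. Halanay, Differential Equations: Stability, Oscillations, Time Lags, Academic Press, 1966.

\bibitem{HMS} L. Hu, X. Mao, Y. Shen, Stability and boundedness of nonlinear hybrid stochastic differential delay equations, Systems Control Lett. 62 (2013), 178--187.

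\bibitem{LLL} X. Li, X. Lin, Y. Lin, Lyapunov-type conditions and stochastic differential equations driven by $G$-Brownian motion, arXiv:1412.6169 (2014).

\bibitem{LM} X. Li, X. Mao, Stabilisation of highly nonlinear hybrid stochastic differential delay equations by delay feedback control, Automatica 112 (2020), 108657.

\bibitem{Mao96} X. Mao, Razumikhin-type theorems on exponential stability of stochastic functional differential equations, Stochastic Process. Appl. 65 (1996), 233--250.

\bibitem{MR} X. Mao, M. J. Rassias, Khasminskii-type theorems for stochastic differential delay equations, Stoch. Anal. Appl. 23 (2005), 1045--1069.

\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{ZCYC} T. Zhang, H. Chen, C. Yuan, T. Caraballo, On the asymptotic behavior of highly nonlinear hybrid stochastic delay differential equations, Discrete Contin. Dyn. Syst. Ser. B 24 (2019), 5355--5375.

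\end{thebibliography}

\end{document}
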